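# On the reuse of termination proofs in meta-programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *meta-program* consists of a meta-interpreter and an encoding of the program it interprets. Serebrenik and De Schreye showed that a logic program can have a linear level mapping while its "vanilla" meta-program has none. They proposed general orderings as a way to reuse termination proofs.

We prove that this loss occurs under every sound and complete definite meta-interpreter that reads the program through *clause*/2. We give a program of ten clauses, each of whose procedures has a linear level mapping. On this program, every such meta-interpreter has an infinite path through its clauses along which no descent can be shown by a simplification ordering with an argument filter, or by a polynomial or matrix level mapping with natural coefficients.

We also determine the cost of reuse for *simple* level mappings, which, roughly, are monotone and dominate every argument they do not ignore. For each $k$, some program with $k$ layers of procedures and a single linear level mapping forces ordinal levels up to $\omega\cdot k$ under every such meta-interpreter. Conversely, one termination-preserving meta-interpreter attains this bound for all $k$-layer programs with a rigid simple level mapping into $\mathbb N$.

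Finally, for encodings of elementary size, including the ground representation, no meta-interpreter turns every linear level mapping into one of elementary growth.

## 1 Introduction

Tracers, explanation facilities and alternative control strategies for logic programs are commonly written as meta-interpreters (Hill and Gallagher 1998). When a terminating program is run under such a tool, one would like its termination proof to yield a proof for the whole system.

Automatic termination analysers search in restricted families of proofs. These include linear level mappings (Decorte et al. 1999), polynomial ones (Nguyen et al. 2011), and the simplification orderings and matrix interpretations of term rewriting (Dershowitz 1982; Endrullis et al. 2008). For such an analyser it is not enough that the meta-program terminates. The meta-program must again have a proof in the family.

**Example 1.** The "vanilla" meta-interpreter $M_0$ is

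```
solve(true).
solve((A,B)) ← solve(A), solve(B).
solve(A)     ← clause(A,B), solve(B).
```

Serebrenik and De Schreye (2005), extending Pedreschi and Ruggieri (1997), proved that $M_0$ and many of its extensions preserve termination. Their Example 2 is a program that has a linear level mapping, although its meta-program under $M_0$ has none. This led them from level mappings to general orderings. □

That example leaves two hopes. A richer family, such as polynomials, matrices or path orderings, might avoid the difficulty. So might a better meta-interpreter, which could keep a history, look ahead or perform any auxiliary computation. We examine both possibilities at once, by proving lower bounds that assume nothing about the shape of the meta-interpreter.

**Example 2.** Let $U$ be the following program.

```
r(0).               u(0,Y).
r(d(X)) ← r(X).     u(s(X),Y)    ← u(X,Y).
                    u(s(0),s(Y)) ← u(Y,d(s(Y))).
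```

On ground queries, $r$ terminates because the number of leading $d$'s decreases. The procedure $u$ terminates because the total number of leading $s$'s in its two arguments decreases. An analyser treats the procedures separately and finds a linear level mapping for each. We will see that every sound and complete definite meta-interpreter can run both through the same recursion, and that no simplification ordering or polynomial level mapping can handle that recursion. □

Our results are as follows. In the first two, $M$ is any sound and complete definite meta-interpreter for the clause-encoding, and all coefficients are natural numbers.

1. *Proofs assembled procedure by procedure cannot be reused.* For a ten-clause extension of $U$, the meta-program has no proof that combines simplification orderings, argument filters, and polynomial and matrix level mappings. This holds even if a different ordering may be chosen for each infinite path through $M$ (Corollary 1).
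2. *A single numerical level mapping cannot be reused.* For a program with $k$ layers and one linear level mapping, any simple level mapping for the meta-program needs ordinals up to $\omega\cdot k$ (Theorem 2). For $k=2$ this excludes simple level mappings into $\mathbb N$, however fast they grow. Another fixed program excludes matrices (Theorem 3).
3. *A single ordinal-valued level mapping can be reused.* One meta-interpreter $M_*$ transfers every rigid level mapping by an explicit formula. It keeps simple level mappings simple and attains the bound $\omega\cdot k$ (Theorem 4).
4. *Other encodings do not rescue level mappings of elementary growth.* This holds for encodings of elementary size, even if the meta-interpreter uses negation. Here the counterexample depends on the meta-interpreter (Theorem 5).

The negative results concern proofs about the meta-program as it stands. They do not restrict an analyser that first specialises the meta-interpreter to the interpreted program.

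Sections 2 and 3 fix the terminology. Section 4 proves the lower bounds, Section 5 presents $M_*$, and Section 6 treats other encodings. Related work is discussed in the conclusion. One technical proof is given in the appendix.

## 2 Preliminaries

We use the terminology of Apt (1997). Programs are finite and, except in Section 6, definite. Derivations are LD-derivations. The *size* of an expression is its number of symbol occurrences, and $\underline m$ abbreviates $s^m(0)$.

Fix a program and a set $S$ of atomic queries. A *call* is an atom selected in a derivation of a query in $S$. It is taken in the form it has when selected, up to renaming. A call $B$ is a *direct descendant* of a call $A$ if it stems from the body of the clause with which $A$ was resolved. A *call sequence* is a sequence $D_0,D_1,\ldots$ of calls in one derivation, where $D_0\in S$ and each $D_{i+1}$ is a direct descendant of $D_i$. By König's lemma, every infinite derivation contains an infinite call sequence.

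We write $p\sqsupset q$ if the predicate $p$ depends on $q$ but not conversely. The *height* $h(p)$ is the largest $k$ such that $p=p_1\sqsupset\cdots\sqsupset p_k$ for some predicates $p_i$. The height of an atom is that of its predicate. The height of a program, or its number of layers, is the largest height of its predicates.

For a quasi-ordering $\ge$, we write $>$ for its strict part and $\sim$ for its equivalence. Terms and atoms are compared after every variable has been replaced by a fixed constant. A program is *order-acceptable* with respect to $S$ via a well-founded $\ge$ if $A>B$ whenever $B$ is a direct descendant of a call $A$ and their predicates are mutually recursive (De Schreye and Serebrenik 2002).

A *level mapping* $|\cdot|$ maps terms and atoms to ordinals, so it also plays the role of the norm. It induces a quasi-ordering. It is *rigid* if all instances of any one call have the same level.

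- It is *polynomial* if $|f(t_1,\ldots,t_n)|$ is a polynomial with natural coefficients in $|t_1|,\ldots,|t_n|$, for each function or predicate symbol $f$. It is *linear* if all degrees are at most one.
- It is a *matrix* level mapping if $|t|$ is the first entry of a vector $[t]\in\mathbb N^\delta$, where $[f(t_1,\ldots,t_n)]=F_0+\sum_i F_i[t_i]$. The vector $F_0$ and the matrices $F_i$ depend on $f$ and have natural entries.

A quasi-ordering $\sqsubseteq$ is a *well-quasi-ordering* (wqo) if every infinite sequence has indices $i<j$ with $x_i\sqsubseteq x_j$. Every infinite sequence then has an infinite ascending subsequence. We use two classical theorems.

- **Higman (1952).** Finite multisets over a wqo are well-quasi-ordered by the existence of an injection that sends each element to one above it.
- **Kruskal (1960).** Finite ordered trees with labels in a wqo are well-quasi-ordered by embedding. In our application, related labels have equally many children. Then $t$ embeds in $t'$ if it embeds in a child of $t'$, or if the root labels are related and the children embed pairwise.

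## 3 Basic definitions

This section defines the meta-interpreters and the termination proofs to which the lower bounds apply.

**Definition 1.** The *clause-encoding* $ce(P)$ contains a fact $\mathit{clause}(H,B)$ for each clause $H\leftarrow B$ of $P$. An empty body is written *true*. A *meta-interpreter* is a program $M$ that defines $\mathit{solve}/1$ and has no clauses for $\mathit{clause}/2$. It is *sound and complete* if, for every program $P$ and ground atom $Q$, the query $\mathit{solve}(Q)$ has a refutation in $M\cup ce(P)$ exactly when $Q$ has one in $P$.

As usual, the comma, *true*, *clause* and *solve* are not symbols of $P$, and its predicate symbols are not also function symbols. If *solve* has further arguments, we add a clause $\mathit{solve}(X)\leftarrow \mathit{solve}(X,V_1,\ldots,V_n)$.

Analysers often combine several orderings. The following notion leaves them much freedom in doing so.

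**Definition 2.** A *route* is an infinite sequence of pairs, each consisting of a clause and a position in its body. A call sequence $D_0,\ldots,D_j$ *follows* the route if each $D_{i+1}$ descends from $D_i$ through the $i$-th pair.

A well-founded quasi-ordering *descends along* the route if there is an infinite set $I\subseteq\mathbb N$ such that $D_i>D_j$ for all $i<j$ in $I$ and all call sequences $D_0,\ldots,D_j$ that follow the route. A family of orderings *proves termination* if some member descends along each route.

This is a sound criterion, because an infinite call sequence would give an infinite descent. The routes of $M\cup ce(P)$ mention only clauses of $M$, since $ce(P)$ consists of facts.

**Example 3.** Several standard methods produce proofs of this kind.

- If a program is order-acceptable via $\ge$, then $\ge$ descends along every route. Indeed, a route followed by arbitrarily long call sequences eventually stays among mutually recursive predicates. For other routes the condition holds vacuously.
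- The dependency graph and reduction pair processors of Schneider-Kamp et al. (2010) remove a pair when an ordering decreases strictly on it and weakly on the remaining pairs of its component. Given a route, take the first removal of a pair that occurs in it infinitely often. The ordering used there descends along the route.
- In size-change analysis (Lee et al. 2001), with one graph per pair, an infinitely descending thread visits some argument of some predicate infinitely often. The norm of that argument descends along the route. □

The next definition treats polynomials and simplification orderings together. Its null terms are needed because $xy\ge x$ fails when $y=0$.

**Definition 3.** Let $T$ be a set of ground terms and atoms that contains all calls and is closed under subterms. Let $\ge$ be a well-founded quasi-ordering on $T$. Declare either no elements, or exactly the least elements, to be *null*. The *pattern* of a tuple is the set of its null positions.

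The ordering is *simple* if, for every symbol $f$ and pattern $Z$, there is a set $R(f,Z)$ of positions outside $Z$ with the following properties. Whenever $f(\bar t),f(\bar t')\in T$ and both tuples have pattern $Z$:

- **(S1)** if $t_i\ge t'_i$ for all $i\in R(f,Z)$, then $f(\bar t)\ge f(\bar t')$;
- **(S2)** $f(\bar t)\ge t_i$ for all $i\in R(f,Z)$.

A level mapping is *simple* if it induces a simple ordering whose null elements, if any, are those of level 0.

Two consequences will be used repeatedly. First, by (S1), equivalent arguments give equivalent terms. Second, $f$ and $Z$ determine whether $f(\bar t)$ is null. If $R(f,Z)$ is non-empty, the term is non-null by (S2). If it is empty, all such terms are equivalent by (S1).

**Example 4.** Every simplification ordering, total or not, is simple, and remains so under any argument filter. No term is null, and $R(f,\emptyset)$ consists of the positions kept by the filter. This covers the recursive path orderings and the Knuth–Bendix ordering.

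Polynomial level mappings are simple, also when $\max$ is allowed. Here $R(f,Z)$ consists of the variables that still occur after those in $Z$ have been set to zero.

A level mapping built from weakly monotone functions, each of which either ignores or dominates each argument, is also simple. These functions need not be computable. □

## 4 Proofs that no meta-interpreter preserves

Throughout this section, $M$ is a sound and complete definite meta-interpreter. The queries of an interpreted program $P$ are all ground atoms $Q$ of its language, and those of the meta-program are the atoms $\mathit{solve}(Q)$. We allow $M$ to mention symbols of $P$, so it may have been written with $P$ in mind.

### 4.1 The generic route

A complete meta-interpreter must be able to follow arbitrarily long sequences of clauses whose symbols it does not know. Because it is definite, the computation that does this remains available for all other programs. We isolate that computation first.

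**Definition 4.** A *chain* of length $K$ in $P$ consists of ground atoms $A_0,\ldots,A_K$ and clauses $\kappa_0,\ldots,\kappa_{K-1}$ of $P$. Each $A_a\leftarrow A_{a+1}$ must be an instance of $\kappa_a$, and the head and body of $\kappa_a$ must have the same variables.

A *counter* in $P$ is a pair of clauses
$$p(0,\bar Y).\qquad\qquad p(g(X),\bar Y)\leftarrow p(X,\bar Y).$$
where $X,\bar Y$ are distinct variables. Given a counter, a chain *counts up to* $n$ if $\kappa_a$ is its recursive clause for all $a<n$.

**Lemma 1.** There are a route $\rho_M$, numbers $n_0\le n_1\le\cdots$ and atoms $C_0,C_1,\ldots$, depending only on $M$, with the following property. Some variables of $C_i$, called *holes*, carry a *position* $a\in\{0,\ldots,n_i\}$.

For every program $P$ and counter in $P$, there are finite sets $\Sigma_i$ of substitutions for the other variables of $C_i$, with distinguished members $\tau_i$. For every $j$ and every chain $A_0,\ldots,A_K$ with $K\ge n_j$, the meta-program has a call sequence $D_0,\ldots,D_j$ that follows $\rho_M$ and satisfies:

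1. $D_i$ is obtained from $C_i$ by putting $A_a$ into each hole of position $a$ and applying a member of $\Sigma_i$;
2. this member is $\tau_i$ if $i=j$, or if the chain counts up to $n_i$.

*Proof.* See Appendix A. □

For $M_0$, the atom $C_i$ is $\mathit{solve}(X)$, where $X$ has position $i$. In general, $C_i$ may store any number of interpreted atoms in any arrangement.

### 4.2 Simple orderings

In Lemmas 2–4, $\ge$ is a simple ordering for $M\cup ce(P)$ that descends along $\rho_M$, with index set $I$. Its domain contains all ground terms and atoms of $P$, since these occur in queries.

**Lemma 2.** Let $P$ contain a counter with symbols $p$ and $g$, and let $\bar t$ be ground. Then $R(g,\emptyset)=\{1\}$. For $m\ge1$, the terms $g^m(0)$ and the atoms $p(g^m(0),\bar t)$ are non-null and non-decreasing in $m$. These atoms lie in infinitely many equivalence classes.

*Proof.* Suppose that the atoms lie in finitely many classes. They form chains of every length that use only the counter. By König's lemma, there is an infinite sequence of classes each finite prefix of which is realised by such a chain. By Lemma 1, the class of $D_i$ for these chains depends only on the classes of $A_0,\ldots,A_{n_i}$. The infinite sequence therefore determines a class for each $i$. These classes decrease strictly along $I$, which contradicts well-foundedness.

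If $R(g,\emptyset)$ were empty, the terms $g(t)$ would lie in at most two classes, and so would our atoms. Hence $R(g,\emptyset)=\{1\}$.

If $g(0)$ were null, then $0$ would be null by (S2), and all $g^m(0)$ would be equivalent. So $g(0)$ is non-null. By (S2), the terms $g^m(0)$ with $m\ge1$ are non-null and non-decreasing.

The argument tuples of our atoms thus share a pattern $Z$. As there are infinitely many classes, $1\in R(p,Z)$. The remaining claims follow from (S1) and (S2). □

The next lemma is the main step. Whatever $M$ does with the interpreted atoms, descent at the meta-level constrains the ordering of those atoms within a fixed window.

**Lemma 3.** For each counter in $P$ there are numbers $n<K$ with the following property. Every chain of length $K$ that counts up to $n$ and consists of non-null atoms has positions $a\le n<b$ such that $A_b\not\ge A_a$. Moreover, $D\ge A_a$ for some call $D$ of the meta-program.

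*Proof.* A *filling* of $C_i\tau_i$ is an element of $T$ obtained by putting non-null atoms into its holes. Fillings exist by Lemmas 1 and 2. By induction from the leaves, whether a given node is null does not depend on the filling.

We turn $C_i\tau_i$ into a labelled tree $t_i$. A node with symbol $f$ and argument pattern $Z$ receives the label $(f,Z)$ and keeps only its children in $R(f,Z)$. A hole of position $a$ receives the label $(a,i)$.

There are finitely many labels $(f,Z)$, and we compare them by equality. For holes we put
$$(a,i)\sqsubseteq(b,j)\iff i\le j\ \text{ and }\ (a=b\ \text{ or }\ b>n_i).$$
This relation is reflexive, and it is transitive because the $n_i$ are non-decreasing. To see that it is a wqo, take an infinite sequence and pass to a subsequence whose second components are non-decreasing. If the first components are bounded, two of them coincide. Otherwise one of them exceeds $n_i$, where $i$ is the second component of the first element.

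By Kruskal's theorem, $t_i$ embeds in $t_j$ for some $i<j$ in $I$. Put $n=n_i$ and $K=n_j+1$, and take a chain as in the statement. By Lemma 1, its calls $D_i$ and $D_j$ are fillings of $C_i\tau_i$ and $C_j\tau_j$.

Suppose that $A_b\ge A_a$ for every hole $(a,i)$ of $t_i$ and every $b$ with $n<b\le K$. We claim that if a subtree of $t_i$ embeds in a subtree of $t_j$, then the corresponding subterm of $D_j$ is at least that of $D_i$. The proof is by induction on the embedding.

- Embedding into a child is handled by (S2).
- Matching two labels $(f,Z)$ is handled by (S1).
- For matching holes $(a,i)\sqsubseteq(b,j)$, either $a=b$ or the supposition applies.

Hence $D_j\ge D_i$, contradicting $D_i>D_j$.

So $A_b\not\ge A_a$ for some hole $(a,i)$ of $t_i$ and some $b>n$. Applying (S2) along the path to that hole gives $D_i\ge A_a$. □

**Lemma 4.** If $P$ contains the three clauses for $u$ in Example 2, then $R(d,\emptyset)=\emptyset$.

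*Proof.* Suppose that $R(d,\emptyset)=\{1\}$. Take $n$ and $K$ from Lemma 3 for the counter of $u$, and put $y=\underline{K+1}$. Consider the chain
$$A_a=u(\underline{n+1-a},\,y)\quad(0\le a\le n),\qquad A_b=u(\underline{K+n+1-b},\,d(y))\quad(n<b\le K).$$
It counts up to $n$, uses the third clause for $u$ once, and then counts again.

By Lemma 2, its atoms, their first arguments and $y$ are non-null. By (S2), $d(y)\ge y$, so $d(y)$ is non-null too. For $a\le n<b$, the first argument of $A_b$ is at least $\underline{n+1}$, and that of $A_a$ is at most $\underline{n+1}$. Thus $A_b\ge A_a$ by (S1), contradicting Lemma 3. □

**Theorem 1.** Let $M$ be a sound and complete definite meta-interpreter, and let $P\supseteq U$. Then no simple ordering for $M\cup ce(P)$ descends along $\rho_M$.

*Proof.* Lemma 2, applied to the counter of $r$, gives $R(d,\emptyset)=\{1\}$. This contradicts Lemma 4. □

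**Example 5.** Monotonicity alone would not suffice for Theorem 1. Give $M_0$ a second argument that starts as the query and is wrapped in a new functor *tick* at each recursive call. Measure this argument by term size, except that *tick* subtracts one from positive values. Derivations of $U$ are shorter than the size of their query, so this measure decreases. It violates (S2). □

### 4.3 Level mappings need ordinals

The procedures of $U$ use different norms. We now turn to programs that are order-acceptable via a single linear level mapping.

Let $P_k$ consist of the three clauses for $u$ together with
$$
\begin{array}{ll}
p_\ell(0,Y).\qquad p_\ell(s(X),Y)\leftarrow p_\ell(X,Y). & (1\le \ell\le k)\\[2pt]
p_\ell(s(0),d(Y))\leftarrow p_{\ell-1}(Y,d(Y)). & (2\le \ell\le k)
\end{array}
$$
This program has height $k$. Let $|t|$ be the number of leading $s$'s of a term $t$, and put $|u(x,y)|=|x|+|y|$ and $|p_\ell(x,y)|=|x|$. This level mapping is linear, and $P_k$ is order-acceptable via it. It is rigid because all calls are ground.

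**Theorem 2.** Let $M$ be a sound and complete definite meta-interpreter. If a simple level mapping for $M\cup ce(P_k)$ descends along $\rho_M$, then the supremum of the levels of calls is at least $\omega\cdot k$.

In particular, simple level mappings into $\mathbb N$ do not prove termination of $M\cup ce(P_2)$.

*Proof.* By Lemmas 2 and 4, the terms $d(\underline m)$ with $m\ge1$ are all equivalent. We may therefore define
$$v_\ell(m)=|p_\ell(\underline m,d(\underline{m'}))|\qquad(m,m'\ge1)$$
independently of $m'$. Let $\lambda_\ell=\sup_m v_\ell(m)$. By Lemma 2, $v_\ell$ is non-decreasing and takes infinitely many values. Hence
$$\lambda_\ell\ge v_\ell(m)+\omega\quad\text{for all } m\ge1. \tag{1}$$

Let $\ell\ge2$, and take $n$ and $K$ from Lemma 3 for the counter of $p_\ell$. For $m\ge1$, put $y=d(\underline{m+K})$ and consider the chain
$$A_a=p_\ell(\underline{n+1-a},y)\quad(a\le n),\qquad A_b=p_{\ell-1}(\underline{m+K+n+1-b},y)\quad(n<b\le K).$$
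Its atoms are non-null. Since ordinals are totally ordered, Lemma 3 gives $a\le n<b$ with
$$v_\ell(n+1)\ \ge\ |A_a|\ >\ |A_b|\ \ge\ v_{\ell-1}(m).$$
The number $n$ does not depend on $m$. Therefore $v_\ell(n+1)\ge\lambda_{\ell-1}$, and (1) gives $\lambda_\ell\ge\lambda_{\ell-1}+\omega$. As $\lambda_1\ge\omega$, we obtain $\lambda_k\ge\omega\cdot k$.

Finally, take $K$ for the counter of $p_k$ and apply Lemma 3 to the chain $A_a=p_k(\underline{m+K-a},d(\underline1))$. It yields a call of level at least $v_k(m)$, for every $m$. □

All LD-trees of $M_0\cup ce(P_2)$ are finite, so that meta-program does have a level mapping into $\mathbb N$. Theorem 2 says that no such mapping is simple.

### 4.4 Matrix level mappings

Matrices can keep several norms side by side, so they need a different argument. Let $E$ consist of the two clauses for $r$ together with
$$
\begin{array}{ll}
e_\ell(c(s(X),Z),Y)\leftarrow e_\ell(c(X,c(X,Z)),Y). & (\ell=1,2)\\[2pt]
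e_\ell(c(0,Z),Y)\leftarrow e_\ell(Z,s(Y)). & (\ell=1,2)\\[2pt]
e_2(0,Y)\leftarrow e_1(c(Y,0),0).
\end{array}
$$
Give constants level 0, and put
$$|d(t)|=|t|+1,\qquad |s(t)|=2|t|+2,\qquad |c(t,t')|=|t|+|t'|+1.$$
Let the level of an atom be that of its first argument. Then $E$ is order-acceptable via this linear level mapping.

**Theorem 3.** Let $M$ be a sound and complete definite meta-interpreter, and let $P\supseteq E$. Then no matrix level mapping for $M\cup ce(P)$, of any dimension, descends along $\rho_M$.

*Proof.* Suppose that one does, with index set $I$. Apply Lemma 1 with the counter of $r$. Since all symbols are interpreted by affine maps with natural entries,
$$|D_i|=\sum_{(a,\nu)\in\mu_i}[A_a]_\nu+\varepsilon_i .$$
Here $\mu_i$ is a finite multiset of pairs of a position and a coordinate, and it depends only on $i$. The remainder satisfies $0\le\varepsilon_i\le\beta_i$ for a constant $\beta_i$, because $\Sigma_i$ is finite.

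Order the pairs by $(a,\nu)\sqsubseteq(b,\nu)$ when $a\le b$. By Higman's theorem, the $\mu_i$ with $i\in I$ have an infinite ascending subsequence. Let $i$ be its first index. Choose a later index $j$ in it such that $I$ has more than $\beta_i$ elements in the interval $(i,j]$.

Then $|D_i|>|D_j|+\beta_i$. Write $(b,\nu)\in\mu_j$ for the image of an occurrence $(a,\nu)\in\mu_i$. Every chain of length $K=n_j$ satisfies
$$\sum_{(a,\nu)\in\mu_i}\bigl([A_a]_\nu-[A_b]_\nu\bigr)\ge1. \tag{2}$$

For a chain $A_0,\ldots,A_N$ with $N\ge K$, define
$$\Phi(t)=\sum_{(a,\nu)\in\mu_i}\ \sum_{a\le x<b}[A_{t+x}]_\nu .$$
The difference $\Phi(t)-\Phi(t+1)$ is the left side of (2) for the chain $A_t,\ldots,A_{t+K}$. So it is at least 1 for $0\le t\le N-K$. As $\Phi$ is non-negative,
$$N\le K+\Phi(0). \tag{3}$$

By induction on $m$, a chain of $2^{m+1}-1$ steps leads from $e_\ell(c(\underline m,z),y)$ to $e_\ell(z,s^{2^m}(y))$. Hence $e_2(c(\underline m,0),0)$ starts a chain with $N\ge2^{2^m}$.

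For fixed $K$, the atoms $A_0,\ldots,A_K$ of this chain have size $O(m)$. The entries of $[t]$ are at most exponential in the size of $t$. Thus $\Phi(0)\le2^{O(m)}$, which contradicts (3) for large $m$. □

Theorems 1 and 3 concern the same route, so they can be combined.

**Corollary 1.** Linear level mappings prove termination of the ten-clause program $U\cup E$ for all ground queries. For no sound and complete definite meta-interpreter $M$ does the family of all simple orderings and all matrix level mappings prove termination of $M\cup ce(U\cup E)$.

Adding clauses to $M$ removes no call sequences. The results of this section therefore also apply to extensions of $M$, such as $M_0$ with a clause for interpreting negation.

## 5 A meta-interpreter that allows reuse

We now show that the bound of Theorem 2 can be attained. The "vanilla" meta-interpreter is unsuitable for a general transfer of proofs, because it forgets the head of a clause while it runs the body.

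**Example 6.** Let $L\subseteq\mathbb N$ be primitive recursive. The usual translation of primitive recursion gives procedures *yes* and *no*, with a linear level mapping, that test membership and non-membership in $L$. Add

```
q(X) ← yes(X), q1(s(0),X).      q1(F,X) ← yes(X), q2(0,X).
q(X) ← no(X),  q2(s(0),X).      q2(F,X) ← no(X),  q1(0,X).
```

For the queries $q(\underline m)$, the first argument serves as the level of $q_1$ and $q_2$, since the two tests never both succeed.

Under $M_0$, consider the calls
$$\mathit{solve}((\mathit{yes}(\underline m),q_2(0,\underline m)))\quad\text{and}\quad \mathit{solve}((\mathit{no}(\underline m),q_1(0,\underline m))).$$
The second descends from the first if $m\in L$. Otherwise the first descends from the second. Any ordering via which the meta-program is order-acceptable thus decides $L$ by one comparison. If $L$ is not elementary, no such ordering can be decided in elementary time. □

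The following meta-interpreter $M_*$ keeps the head as a second argument.

```
solve(A)      ← clause(A,B), split(B,L), body(L,A).

body(true,A).
body((B,L),A) ← clause(B,C), split(C,L1), body(L1,B), body(L,A).

split(true,true).
split(B,(B,true)).
split((B,C),(B,L)) ← split(C,L).
```

The predicate *split* turns a clause body into a list of items ending in *true*, without binding variables of the body. One of its answers is the *proper* list of the body atoms. Every other answer has a conjunction or *true* as its last item, and the call to *clause* fails on that item.

We assume that *body* and *split* are not symbols of $P$. Let $w\ge1$ bound the number of atoms in the clause bodies of $P$.

**Lemma 5.** For every atomic query $Q$, the query $\mathit{solve}(Q)$ in $M_*\cup ce(P)$ has the same computed answer substitutions as $Q$ in $P$, and it terminates if and only if $Q$ does.

In each call $\mathit{body}(L,A)$, the list $L$ has at most $w$ items and $A$ is an instance of a call $A'$ of $P$. If $\mathit{body}(L_1,B)$ descends directly from this call through the first recursive subgoal, then $B$ is an instance of a direct descendant of $A'$.

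*Proof.* Call a query *settled* if it has the form $\mathit{body}(L_1,A_1),\ldots,\mathit{body}(L_m,A_m)$. Its *content* is the sequence of atoms of $P$ in $L_1,\ldots,L_m$.

From a non-empty settled query, a derivation fails or reaches the next settled query within $w+3$ steps. The latter happens in one of two ways.

- It drops an atom $\mathit{body}(\mathit{true},A)$. The content is unchanged.
- It uses the recursive clause for *body*, a fact of $ce(P)$ and an answer of *split*. This performs one LD-resolution step on the content, with the same unifier.

The passage from $\mathit{solve}(Q)$ to the first settled query likewise performs one step on $Q$. There are never more drops than resolution steps, so an infinite derivation of the meta-program yields an infinite derivation of $P$. A refutation yields a refutation with the same answer. Conversely, every derivation of $P$ is obtained by always choosing proper lists.

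By induction, each $A_i$ is the current instance of the call of $P$ whose resolution supplied $L_i$. This gives the remaining claims. □

**Theorem 4.** Let $P$ have height $k$ and be order-acceptable with respect to $S$ via a rigid level mapping $|\cdot|$. Suppose that the levels of atoms lie below a limit ordinal $\alpha$.

Then $M_*\cup ce(P)$ is order-acceptable with respect to $\{\mathit{solve}(Q)\mid Q\in S\}$ via a level mapping $|\cdot|_*$ whose values on calls lie below $\alpha\cdot k$. If $|\cdot|$ is simple on the terms and atoms of $P$, then $|\cdot|_*$ is simple.

*Proof.* Terms of $P$ keep their levels. For an atom $A$ of $P$, put
$$|A|_*=\alpha\cdot(h(A)-1)+(w+1)\cdot|A|,$$
using ordinal arithmetic. Give *true* and the atoms for *solve* and *clause* level 0, and put
$$|(B,C)|_*=|C|_*+1,\qquad |\mathit{split}(B,L)|_*=|B|_*,\qquad |\mathit{body}(L,A)|_*=|A|_*+|L|_* .$$

If $\gamma$ is zero or a limit ordinal and $m$ is finite, then $(w+1)\cdot(\gamma+m)=\gamma+(w+1)m$. Hence $|A|_*+m<\alpha\cdot h(A)$ for every finite $m$. The bound $\alpha\cdot k$ follows.

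Let $B$ be a direct descendant of a call $A$ of $P$. If their predicates are mutually recursive, then their heights agree and $|A|>|B|$. Otherwise $h(B)<h(A)$. In both cases
$$|A|_*>|B|_*+w. \tag{4}$$
By rigidity, (4) also holds for all instances of $A$ and $B$.

The program $M_*$ has three recursive subgoals.

- In *split*, the first argument loses a comma, so the level decreases.
- For the first recursive subgoal of *body*, the level decreases by Lemma 5 and (4), since $|L_1|_*\le w$.
- For the second, the list is shorter, and $|A|_*$ is unchanged by rigidity.

This proves order-acceptability.

Now suppose that $|\cdot|$ is simple, and keep its convention for null elements. The symbols of $P$ keep their sets $R(f,Z)$. For predicate symbols this is correct because $\xi\mapsto\alpha\cdot(h(A)-1)+(w+1)\cdot\xi$ is monotone and dominates $\xi$. Each remaining symbol is interpreted by a weakly monotone function that ignores or dominates each argument. So (S1) and (S2) hold on the subterms of calls. □

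The new ordering compares calls to *body* lexicographically: first by the height of the stored head, then by its original level, and then by the length of the list. No new proof has to be searched for. The first part of the theorem also applies to $U$, with a level mapping defined by cases on the predicate. That level mapping is not simple.

Taking $\alpha=\omega$ and using Theorem 2 gives the exact cost of reuse.

**Corollary 2.** Consider the programs of height at most $k$ that are order-acceptable via a rigid simple level mapping into $\mathbb N$. Under $M_*$, each of their meta-programs is order-acceptable via a simple level mapping with values on calls below $\omega\cdot k$. No sound and complete definite meta-interpreter achieves a smaller bound, even if the given level mappings are required to be linear.

## 6 Other encodings of the interpreted programs

With the ground representation, a meta-interpreter can inspect the text of the program, and Lemma 1 no longer applies. A growth argument still gives a negative result for order-acceptability.

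**Definition 5.** An *encoding of elementary size* for $M$ assigns to each definite program $P$ a finite, possibly empty, set $F_P$ of facts, and to each atomic query $Q$ an atomic query $Q^P$. For each fixed $P$ we require that:

- the size of $Q^P$ is bounded by an elementary function of the size of $Q$;
- the size of each computed answer of $Q$ is bounded by an elementary function of the size of some computed answer of $Q^P$ in $M\cup F_P$.

Here a computed answer means the computed instance of the query. The usual ground representation, with answers returned as terms, is such an encoding. In this section $M$ may use negation as failure, and we only need decreases between positive calls.

Let $\mathit{Ack}_k$ consist of $a_0(X,s(X))$ and, for $1\le\ell\le k$,
$$a_\ell(0,Y)\leftarrow a_{\ell-1}(s(0),Y).\qquad a_\ell(s(X),Y)\leftarrow a_\ell(X,Z),\ a_{\ell-1}(Z,Y).$$
It computes the $k$-th branch of the Ackermann function. For the queries $a_k(\underline m,Y)$, it is order-acceptable via the rigid linear level mapping that counts the $s$'s in the first argument.

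**Theorem 5.** For every program $M$ there is a $k$ with the following property. For no encoding of elementary size is $M\cup F_{\mathit{Ack}_k}$ order-acceptable, with respect to the encoded queries, via a level mapping into $\mathbb N$ that is bounded by an elementary function of size.

*Proof.* We use three facts about the Grzegorczyk classes $\mathcal E^n$ (Rose 1984):

- $\mathcal E^3$ is the class of elementary functions;
- for $n\ge3$, the iterate of a function in $\mathcal E^n$ lies in $\mathcal E^{n+1}$;
- for each $n$, some branch of the Ackermann function is bounded by no function in $\mathcal E^n$.

Suppose that $M\cup F_P$ is order-acceptable via a level mapping bounded by a monotone elementary function $\eta$ of size. We show by induction on $\ell$ that some monotone $g_\ell\in\mathcal E^{3+\ell}$ bounds the size of the computed answers of calls of height at most $\ell$, as a function of the size of the call. For $\ell=0$ there is nothing to prove.

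Consider a refutation of a call $A$ of height $\ell$ and size $x$. Its *main calls* are $A$ and the descendants whose predicates are mutually recursive with that of $A$. They form a tree of depth at most $\eta(x)$. Its branching is bounded by the maximal body length $w$ of $M$.

The refutation therefore consists of at most $N(x)=(w+1)^{\eta(x)+2}$ stages. Each stage resolves a main call, completely refutes a call of smaller height, or removes a negative literal.

Suppose that the resultant has size $y$ before a stage. Resolution increases this size at most exponentially. Applying a computed answer of a lower call multiplies it by at most $g_{\ell-1}(y)$. A negative literal binds nothing. So the size after the stage is at most $f(y)$, for a monotone $f\in\mathcal E^{2+\ell}$ with $f(y)\ge\max(y,g_{\ell-1}(y))$. We can take $g_\ell(x)=f^{N(x)}(2x)$.

Facts do not change heights, so the height $H$ of $M\cup F_P$ depends only on $M$. By Definition 5, the computed answers of the interpreted queries have size bounded by a function in $\mathcal E^{3+H}$. This is false for $P=\mathit{Ack}_k$ when $k$ is large enough in terms of $H$. □

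## 7 Conclusion

We have studied which termination proofs survive meta-interpretation when the meta-interpreter may be chosen freely. Under every sound and complete definite meta-interpreter for the clause-encoding, fixed small programs lose their proofs by linear, polynomial or matrix level mappings. Proofs that use a different simplification ordering for each procedure are lost as well. A single rigid simple level mapping survives under $M_*$ if it may take ordinal values. For $k$ layers with levels in $\mathbb N$, the exact bound is $\omega\cdot k$.

The question of reuse, and the first counterexample, are due to Serebrenik and De Schreye (2005). Their counterexample concerns $M_0$ and linear level mappings, and their positive results allow arbitrary well-founded orderings. Corollary 2 shows that, among simple level mappings, their move beyond the natural numbers is necessary. Corollary 1 and Example 6 show the limits of the concrete orderings used in term rewriting. Earlier, Pedreschi and Ruggieri (1997) transferred termination to $M_0$, and De Schreye and Serebrenik (2002) gave a construction for $M_0$ in the style of a path ordering. We know of no earlier lower bound of this kind that covers arbitrary meta-interpreters.

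Several ingredients are classical. Dershowitz (1982) connected Kruskal's theorem with simplification orderings. Zantema (2001) separated interpretations in $\mathbb N$ from interpretations in larger well-orders for individual rewrite systems. Theorem 5 follows the method of bounding computations by the form of their termination proof (Hofbauer and Lautemann 1989). Ranking predicates by dependency, as in Theorem 4, is familiar from modular termination proofs (Apt and Pedreschi 1994). A related loss of precision under meta-interpretation is known in the control of partial deduction (Vanhoof and Martens 1998; Leuschel 2002). The new steps are the generic route of Lemma 1 and the arguments that extract constraints on the interpreted program from it.

For analysers, Corollary 1 means that adding further simple orderings or larger matrices cannot solve the problem. Something else is needed, such as specialising the calls to *clause* or distinguishing cases by the interpreted predicate. We leave open whether analogues of Theorems 1–3 hold for meta-interpreters that use negation while interpreting definite programs.

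## Appendix A: Existence of the generic route

We prove Lemma 1 using the standard description of derivations by equations. A sequence of renamed-apart clauses defines an LD-derivation exactly when the equations between the selected atoms and the clause heads are simultaneously solvable. Each query of the derivation is determined, up to renaming, by a most general unifier of the equations collected so far. These equations may be solved in any order.

*Proof of Lemma 1.*

**A limit derivation.** Choose propositional symbols $z_0,z_1,\ldots$ that do not occur in $M$. Let $L_N$ consist of the clauses $z_a\leftarrow z_{a+1}$ for $a<N$ and the fact $z_N$.

By completeness, $\mathit{solve}(z_0)$ has a refutation in $M\cup ce(L_N)$. By soundness, this refutation uses all $N+1$ facts of $ce(L_N)$, because $z_0$ succeeds in no proper subset of $L_N$.

Let $M^+$ be $M$ together with the two facts
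$$\mathit{clause}(H,B).\qquad\qquad \mathit{clause}(H,\mathit{true}).$$
In the refutation, replace each use of $\mathit{clause}(z_a,z_{a+1})$ by the first fact and each use of $\mathit{clause}(z_N,\mathit{true})$ by the second. Replace the query by $\mathit{solve}(X)$. A solution of the old equations gives a solution of the new ones, so we obtain a derivation in $M^+$ of length greater than $N$.

The program $M^+$ is finite. By König's lemma, $\mathit{solve}(X)$ has an infinite derivation $\xi$, each finite prefix of which arises in this way for infinitely many $N$. Let $C_0,C_1,\ldots$ be an infinite call sequence in $\xi$, and let $\rho_M$ be its route. Let $\xi_i$ be the part of $\xi$ before $C_i$ is resolved, and let $\theta_i$ be its unifier.

**Holes and positions.** Define a finite directed graph $G_i$ as follows.

- Its root is $X\theta_i$.
- Each use of the first fact in $\xi_i$ contributes an edge $H\theta_i\to B\theta_i$.
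- Each use of the second fact contributes a vertex $H\theta_i$ with a *mark*.

For infinitely many $N$, some substitution sends the root to $z_0$, each edge to an edge $z_a\to z_{a+1}$ of $L_N$, and each marked vertex to $z_N$. The $z_a$ do not occur in $\xi$, so every vertex is a variable.

Call a vertex or edge *anchored* if it is connected to the root when directions are ignored. An anchored vertex is sent to $z_a$, where $a$ is the number of forward edges minus the number of backward edges on any path from the root. So $a$ does not depend on $N$, and we call it the *position* of the vertex. No anchored vertex is marked, since $N$ can be taken larger than $a$. The holes of $C_i$ are its variables that are anchored in $G_i$.

For $j\ge i$, the later unifiers map $G_i$ into $G_j$, preserving the root, the edges and the marks. An anchored vertex therefore stays anchored and keeps its position. As $G_i$ is finite, we can choose $n_i$ to bound the positions of all its vertices that ever become anchored. We choose the $n_i$ non-decreasing.

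**Running the derivation on $P$.** Fix $P$, a counter with symbols $p$ and $g$, an index $j$, and a chain of length at least $n_j$. Assign a clause of $P$ to each use of the two added facts in $\xi_j$:

- an anchored edge of $G_j$ from position $a$ to position $a+1$ receives $\kappa_a$;
- every other edge receives the recursive clause of the counter;
- every mark receives the fact of the counter.

Replace these uses by the corresponding facts of $ce(P)$, and replace the query by $\mathit{solve}(A_0)$.

After the equations of $\xi_i$ have been solved, a system $\mathcal S_i$ remains. It equates the root of $G_i$ with $A_0$, the ends of each edge with the head and body of its clause, and each marked vertex with its fact. All clauses are renamed apart, so different components of $G_i$ give independent subsystems.

The system $\mathcal S_j$ is solvable. In the anchored component, send each vertex of position $a$ to $A_a$. For the other components, take one of the substitutions into $L_N$ and replace $z_a$ by $p(g^{N-a}(0),0,\ldots,0)$.

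We have thus obtained a derivation of $\mathit{solve}(A_0)$ in $M\cup ce(P)$. It contains a call sequence $D_0,\ldots,D_j$ that follows $\rho_M$, where $D_i=C_i\sigma_i$ and $\sigma_i$ is a most general unifier of $\mathcal S_i$.

**The form of the calls.** The root is ground under $\sigma_i$. The head and body of each $\kappa_a$ have the same variables, so groundness propagates across anchored edges in both directions. Hence $\sigma_i$ is ground on the anchored vertices of $G_i$. It must agree there with the solution that sends position $a$ to $A_a$.

On the other variables of $C_i$, the substitution $\sigma_i$ is determined up to renaming by the clauses assigned to the unanchored edges of $G_i$. There are finitely many such assignments. The solvable ones give the set $\Sigma_i$, and part 1 follows.

Let $\tau_i$ correspond to the assignment in which every unanchored edge receives the recursive clause of the counter. This is the assignment used when $i=j$. Suppose instead that $i<j$ and the chain counts up to $n_i$. An edge of $G_i$ that has become anchored in $G_j$ starts at a position $a<n_i$, so its clause $\kappa_a$ is again the recursive clause of the counter. The substitution is therefore $\tau_i$ in this case too, which proves part 2. □
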